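# Attenuation of the Local Neighborhood Tracking Error in Discrete-Time Multi-Agent Systems Under Attack: A Random Walk Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how small the local neighborhood tracking error of a discrete-time multi-agent system can be kept under bounded attacks. The agents are identical and stabilizable, with spectral radius one. They measure relative states and exchange trusted messages, one hop per step, over a known graph. Every agent may be attacked. First, we derive a lower bound for all protocols, including nonlinear and heterogeneous ones, from the random walk generated by the normalized Laplacian. Then, we design a linear compensator that attains this bound up to a constant factor on every connected bidirectional graph, when the agents' peak errors are weighted by the stationary distribution. For single integrators the factor is two. Finally, for the worst agent, we give upper and lower bounds in terms of exit times from balls. They match on bidirectional graphs whose median exit times are comparable across agents. If these times grow as $r^\beta$ in the radius $r$, a size-independent error is achievable if and only if every unit-circle Jordan block of the agents has size less than $\beta$. Thus neutrally stable agents admit such an error on tori of fixed dimension, but not on regular expanders of fixed degree. Double integrators admit one on Sierpiński gaskets, but not on tori.

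## I. Introduction

In a distributed multi-agent system (DMAS), each agent steers by its local neighborhood tracking error, a weighted sum of the differences between its neighbors' states and its own. Mustafa and Modares [1] studied discrete-time DMASs under sensor and actuator attacks. They observed that an attack sharing a mode with the agents can destroy consensus while the tracking errors of the intact agents vanish. Attenuating the tracking error is therefore a weak objective. This paper asks whether even this weak objective can be met. Some error is unavoidable, since an injection acts one step before any agent can respond. The question is whether the unavoidable error must grow with the network.

Earlier work on such questions follows two approaches. In the first approach, a particular class of protocols is analyzed. In continuous time, adaptive protocols eventually bring the tracking error below any prescribed level, independently of the network, under bounded matched disturbances [2] (see [3] for output synchronization). These designs rely on raising the feedback gain, which cannot overcome a sampling delay. The variance of linear protocols under noise has been related to lattice dimension [4], fractal structure [5] and hitting times [6]. For standard high-order protocols, expanders are the bounded-degree undirected graphs that avoid a loss of stability with size [7]. These results do not limit what an arbitrary protocol can do against an adversary.

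In the second approach, nonlinear protocols are bounded by using the finite speed of information. Farnam and Sarlette [8] showed that spacing errors grow at least linearly in a chain of double integrators with homogeneous digital controllers. In gradient clock synchronization, the optimal offset between neighbors is logarithmic in the diameter [9], [10] (see [11] for a refined model). These results concern the difference across one edge. In the tracking error, the differences across several edges can cancel. To our knowledge, the extent to which a protocol can enforce this cancellation has not been determined.

We show that it is determined by how fast a random walk leaves balls. The attack analysis gives a lower bound for every protocol on every digraph with a spanning tree (Theorem 1). It uses indistinguishability, as do [8]–[10], but applies it along the trajectory of the walk.

We then design linear compensators. On connected bidirectional graphs, they attain the lower bound up to a constant for the weighted error (Theorem 2). They also do so for the worst agent when exit times are comparable across agents (Theorem 3). For single integrators on a vertex-transitive undirected graph of radius $R$, the optimal peak gain $\gamma^*$ satisfies

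$$\sum_{r=1}^{R}\frac1{T(r)}\le\gamma^*\le 2\sum_{r=1}^{R}\frac1{T(r)},$$

where $T(r)$ is the mean time the walk takes to reach distance $r$. Fast expansion, which is beneficial in [7], is the obstacle here.

## II. Notations and Preliminaries

This section introduces the graph, its random walk and the performance measures. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $1/\infty=0$.

### A. Graph Theory

Let $\mathcal G$ be a digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ receives information from $\mathcal N_i=\{j:a_{ij}>0\}$. The graph is *bidirectional* if $a_{ij}>0$ implies $a_{ji}>0$, and *undirected* if $a_{ij}=a_{ji}$. With $h_i=\sum_j a_{ij}$, $H=\mathrm{diag}(h_i)$ and $L=H-[a_{ij}]$, define

$$\hat L=(I+H)^{-1}L,\qquad P=I-\hat L .$$

Here $\hat L$ is the normalized Laplacian used in [1], and $P$ is a stochastic matrix.

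**Assumption 1.** $\mathcal G$ contains a spanning tree.

Then $P$ has a unique stationary distribution $p$. Let $d(i,j)$ be the least number of hops in which information travels from $j$ to $i$. Define the balls and the radius by

$$\mathcal B_t(i)=\{j:d(i,j)\le t\},\qquad R=\min_{o}\max_i d(i,o),$$

and fix a minimizing root $o$. A matrix $\Phi$ has *range* $t$ if $\Phi_{ij}=0$ whenever $d(i,j)>t$.

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$, and let $\tau_r=\min\{s:d(X_0,X_s)\ge r\}$. The mean and median exit times from agent $i$ are

$$T_i(r)=\mathbb E_i\tau_r,\qquad M_i(r)=\min\{s:\mathbb P_i(\tau_r\le s)\ge 1/2\}.$$

Both are nondecreasing in $r$ and at least $r$. The subscripts $+$ and $-$ denote the maximum and the minimum over $i$.

### B. Distributed Protocols Under Attack

The agents and their local neighborhood tracking errors are

$$x_i(k+1)=Ax_i(k)+B\big(u_i(k)+f_i(k)\big),\qquad x_i(k)\in\mathbb R^n, \tag{1}$$

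$$\varepsilon_i(k)=\frac1{1+h_i}\sum_j a_{ij}\big(x_j(k)-x_i(k)\big)=\sum_jP_{ij}x_j(k)-x_i(k), \tag{2}$$

where $f_i$ is an actuator attack. Sensor attacks are treated in Remark 2. *Single integrators* are the case $A=B=1$.

**Assumption 2.** $(A,B)$ is stabilizable and $A$ has spectral radius one.

Both assumptions hold throughout. Let $\kappa$ be the size of the largest Jordan block of $A$ on the unit circle. Thus $\kappa=1$ for the marginally stable agents of [1], and $\kappa=2$ for double integrators. The symbols $c,C$ denote positive constants that depend only on $(A,B)$. For example, $\|A^t\|\le C(t+1)^{\kappa-1}$.

**Definition 1.** The information $\mathcal I_i(k)$ of agent $i$ consists of the differences $x_j(k)-x_i(k)$ for $j\in\mathcal N_i$, together with $\mathcal I_j(k-1)$ for $j\in\mathcal N_i\cup\{i\}$, where $\mathcal I_j(-1)$ is empty. A *protocol* specifies each $u_i(k)$ as a function of $\mathcal I_i(k)$. These functions are arbitrary and may depend on $i$, $k$ and $\mathcal G$.

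**Definition 2.** The *peak gain* $\gamma_i$ of a protocol is the supremum of $\|\varepsilon_i(k)\|$ over all $k$ and all attacks with $\sup_{j,l}\|f_j(l)\|\le1$, starting from $x(0)=0$. The optimal worst-agent and weighted gains are

$$\gamma^*=\inf\max_i\gamma_i,\qquad \bar\gamma^*=\inf\sum_{i:\,p_i>0}p_i\gamma_i ,$$

where the infima are over all protocols. Clearly $\bar\gamma^*\le\gamma^*$.

## III. Attack Analysis for Arbitrary Protocols

This section bounds the gains from below. We first describe what an agent can know about an attack. We then use the random walk to select attacks that exploit this limitation.

### A. Effects of Attack on an Arbitrary Protocol

**Lemma 1.** Consider (1) with $x(0)=0$ under any protocol. Then,

1. $x_i(k)$ is a function of the values $f_j(k-1-t)$ with $0\le t<k$ and $j\in\mathcal B_t(i)$.
2. Adding one vector $v$ to $f_j(k-1-t)$ for all $j$ adds $A^tBv$ to every $x_i(k)$.

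*Proof.* We claim that $x_i(k)$ involves $f_j(l)$ only if $d(i,j)\le k-1-l$, and that $\mathcal I_i(k)$ involves it only if $d(i,j)\le k-l$. By Definition 1, the claims for $x(k)$ and $\mathcal I(k-1)$ imply the claim for $\mathcal I(k)$. By (1), the claim for $x(k+1)$ follows. This proves part 1 by induction.

A common injection shifts all states equally. By induction, it changes no difference, no information and no control input. The shift therefore evolves under $A$, which proves part 2. $\square$

Thus agent $i$ can align its response to an injection of age $t$ only with agents in $\mathcal B_t(i)$. The next definition counts how often a moving observer must change such a reference agent.

**Definition 3.** Let $Z_t(s)$ be the least number of changes in a sequence $\xi_0,\dots,\xi_s$ with $\xi_l\in\mathcal B_t(X_l)$. The *handover rate* at range $t$ is

$$\nu_t=\lim_{s\to\infty}\mathbb E_pZ_t(s)/s .$$

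The limit exists because $\mathbb E_pZ_t(s)+1$ is subadditive. The rate is nonincreasing in $t$. It vanishes for $t\ge R$, since one can then take $\xi_l=o$.

To compute $Z_t$, set $S_0^t=\mathcal B_t(X_0)$ and

$$S^t_{s+1}=\begin{cases}S^t_s\cap\mathcal B_t(X_{s+1}),&\text{if this set is nonempty},\\ \mathcal B_t(X_{s+1}),&\text{otherwise (a restart)}.\end{cases} \tag{3}$$

**Lemma 2.** $Z_t(s)$ equals the number of restarts in (3) up to time $s$. If $\mathcal G$ is bidirectional, then

$$\nu_t\ge\frac1{2M_+(2t+1)}\qquad\text{and}\qquad\nu_t\ge\frac1{T_+(2t+1)}. \tag{4}$$

*Proof.* One reference agent suffices from time zero, or from a restart, until just before the next restart. Once that restart is included, the balls have empty intersection, so every admissible sequence must change. This proves the first statement.

In a bidirectional graph, balls of radius $t$ whose centers are at distance at least $2t+1$ are disjoint. Hence each block of $M_+(2t+1)$ steps forces a change with probability at least $1/2$. This gives the first inequality.

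For the second, suppose $T_+(2t+1)<\infty$. Let $\sigma_0=0$, and let $\sigma_{l+1}$ be the first time after $\sigma_l$ at which the walk is at distance $2t+1$ from $X_{\sigma_l}$. Then

$$s\le\sum_{l\ge0}1\{\sigma_l\le s\}(\sigma_{l+1}-\sigma_l),$$

and at most $Z_t(s)+1$ of the indicators are nonzero. The strong Markov property gives $s\le T_+(2t+1)(\mathbb E_pZ_t(s)+1)$. $\square$

### B. Random Walk Approach for the Attacker

**Theorem 1.** Consider the DMAS (1) on any digraph with a spanning tree. Then,

$$\bar\gamma^*\ \ge\ \frac2n\sum_{t<R}\|A^tB\|\,\nu_t\ \ge\ c\sum_{t<R}(t+1)^{\kappa-1}\nu_t . \tag{5}$$

*Proof.* Fix a protocol and a coordinate vector $e\in\mathbb R^n$. Let $b_t$ be the $\ell_1$ norm of the row $e^TA^tB$. Choose $v_t$ with entries $\pm1$ such that $e^TA^tBv_t=b_t$. To each list $S=(S^0,\dots,S^{R-1})$ of subsets of $\mathcal V$, associate the attack

$$f_j(R-1-t)=\begin{cases}-v_t,&j\in S^t,\\ +v_t,&j\notin S^t.\end{cases} \tag{6}$$

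Let $y(i,S)$ be the resulting value of $e^Tx_i(R)$. By (2),

$$\sum_jP_{ij}\,y(j,S)-y(i,S)\le\gamma_i\qquad\text{for all } i,S. \tag{7}$$

By Lemma 1, $y(j,S)$ depends on $S^t$ only through $S^t\cap\mathcal B_t(j)$. Moreover, changing $S^t$ from $\emptyset$ to $\mathcal V$ lowers $y(j,S)$ by exactly $2b_t$, whatever the other entries are.

Run (3) for all $t<R$ along one stationary walk, and write $S_s=(S_s^t)_{t<R}$. Pass from $S_s$ to $S_{s+1}$ one entry at a time. If entry $t$ does not restart, its intersection with $\mathcal B_t(X_{s+1})$ is unchanged. If it restarts, that intersection changes from the empty set to the whole ball. Therefore,

$$y(X_{s+1},S_s)=y(X_{s+1},S_{s+1})+2\sum_{t<R}b_t\big(Z_t(s+1)-Z_t(s)\big).$$

Since $S_s$ is determined by $X_0,\dots,X_s$, (7) bounds the expectation of the left side by $\mathbb E\,y(X_s,S_s)+\sum_ip_i\gamma_i$. Summing over time yields

$$2\sum_{t<R}b_t\,\mathbb E_pZ_t(s)\le s\sum_ip_i\gamma_i+2\max|y| .$$

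The function $y$ takes finitely many values. Dividing by $s$ and letting $s\to\infty$ gives $2\sum_tb_t\nu_t\le\sum_ip_i\gamma_i$. Averaging over the $n$ choices of $e$ proves the first inequality.

For the second, choose an eigenvalue $\lambda$ with $|\lambda|=1$ and a row vector $\psi$ such that $\psi(A-\lambda I)^\kappa=0$ and $\psi'=\psi(A-\lambda I)^{\kappa-1}\neq0$. Then $\psi'$ is a left eigenvector, and stabilizability gives $\psi'B\ne0$. In the expansion

$$\psi A^tB=\sum_{l<\kappa}\binom tl\lambda^{t-l}\,\psi(A-\lambda I)^lB,$$

the last term dominates, so $\|A^tB\|\ge ct^{\kappa-1}$ for large $t$. Since $B\ne0$, it follows that

$$\sum_{t\le t_0}\|A^tB\|\ge c\sum_{t\le t_0}(t+1)^{\kappa-1}\qquad\text{for every } t_0\ge0 .$$

Multiplying by $\nu_{t_0}-\nu_{t_0+1}\ge0$ and summing over $t_0$ proves (5). $\square$

**Remark 1.** The walk only serves to show that one of the attacks (6) succeeds. Each of them is a deterministic open-loop signal of length $R$, so the attacker needs no measurements. It may, however, need access to all agents.

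## IV. Resilient Distributed Control Protocol: A Resetting Approach

This section constructs protocols that meet the lower bound. First, a compensator converts finite-range averaging matrices into a protocol. Then, suitable matrices are obtained from a reference agent that is occasionally reset. Prescribing a closed-loop response with limited propagation speed is a known design principle [12], and its interaction with relative feedback is studied in [13].

Let $\Phi_0=I,\Phi_1,\Phi_2,\dots$ be stochastic matrices such that $\Phi_t$ has range $t$. For $t\ge R$, let every row of $\Phi_t$ be the unit mass at the root $o$. Define

$$\ell_i(t)=\sum_j|(\hat L\Phi_t)_{ij}|,$$

which vanishes for $t\ge R$. Fix $K$ such that $A_K=A-BK$ is Schur, with $K=1$ for single integrators. Put

$$w_i(k)=x_i(k+1)-Ax_i(k)-Bu_i(k),$$

where $x$ and $u$ are zero at negative times. Thus $w_i(-1)=x_i(0)$, and $w_i(k)=Bf_i(k)$ for $k\ge0$. The protocol is

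$$u_i(k)=K\eta_i(k),\qquad \eta_i(-1)=0, \tag{8}$$

$$\eta_i(k)=A_K\eta_i(k-1)+\sum_{t=1}^RA^{t-1}\sum_j(\Phi_t-\Phi_{t-1})_{ij}\big[w_j(k-t)-w_i(k-t)\big]. \tag{9}$$

**Lemma 3.** Equations (8)–(9) define a linear time-invariant protocol. Its inputs are bounded under bounded attacks, and it achieves consensus from every initial state in the absence of attack. Moreover,

$$\gamma_i\le C\sum_{t<R}(t+1)^{\kappa-1}\ell_i(t), \tag{10}$$

with $C=1$ for single integrators.

*Proof.* For $j\in\mathcal N_i$, agent $i$ can compute $w_j(l)-w_i(l)$ at time $l+1$ from two measured differences and the inputs $u_j(l),u_i(l)$. By adding these quantities along a shortest path, it knows $w_j(k-t)-w_i(k-t)$ at time $k$ whenever $d(i,j)\le t$. Hence (9) is admissible. It is a stable filter driven by a finite sum, so the inputs are bounded.

Define

$$z(k)=\sum_{t\ge1}(\Phi_t\otimes A^{t-1})\,w(k-t).$$

The rows of $\Phi_t-\Phi_{t-1}$ sum to zero, so the forcing term of (9) is the $i$th block of $z(k)-(I\otimes A)z(k-1)-w(k-1)$. Induction now gives $\eta(k)=z(k)-x(k)$. Consequently,

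$$x(k+1)=(I\otimes A_K)x(k)+(I\otimes BK)z(k)+w(k).$$

Multiplying by $-\hat L\otimes I$ yields

$$\varepsilon(k+1)=(I\otimes A_K)\varepsilon(k)-(\hat L\otimes I)w(k)-\sum_{t=1}^{R-1}(\hat L\Phi_t\otimes BKA^{t-1})w(k-t).$$

Since $\sum_k\|A_K^k\|<\infty$, this proves (10). For single integrators, $A_K=0$ and $BKA^{t-1}=1$, so $C=1$. Without attack, the forcing vanishes after finitely many steps and $\varepsilon(k)\to0$. This is consensus, because the kernel of $\hat L$ consists of the constant vectors. $\square$

**Remark 2.** Suppose that, as in [1], sensors are also attacked, so that the agents use $x_i+x_i^a$ in place of $x_i$, with $\|x_i^a\|\le1$. The corrupted states obey the same recursion, with the bounded signal $x_i^a(k+1)-Ax_i^a(k)$ added to $w_i(k)$. The true and corrupted tracking errors differ by at most $\ell_i(0)$. Hence (10) holds with a larger $C$, and so do all results below that have unspecified constants.

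**Lemma 4.** Let $g:\{0,1,\dots,\infty\}\to[0,1]$ satisfy $g(d)=1$ for $d>t$. Then, there is a stochastic matrix $\Phi$ of range $t$ such that

$$\Phi_{ij}=\big(1-g(d(i,j))\big)(P\Phi)_{ij}+q_i\delta_{ij},\qquad q_i=\sum_jg(d(i,j))(P\Phi)_{ij}. \tag{11}$$

It satisfies $\sum_j|(\hat L\Phi)_{ij}|\le2q_i$ and is invariant under the weight-preserving automorphisms of $\mathcal G$.

*Proof.* The right side of the first equation is a linear map of $\Phi$ that preserves stochastic matrices and commutes with automorphisms. Any limit point of the Cesàro averages of its iterates from $I$ is an invariant fixed point. Its range is $t$ by the condition on $g$. Finally,

$$(\hat L\Phi)_{ij}=q_i\delta_{ij}-g(d(i,j))(P\Phi)_{ij},$$

which gives the bound. $\square$

One may read $g(d)$ as the probability of discarding a reference agent at distance $d$, and $q_i$ as the reset rate at agent $i$. For the weighted gain, it suffices to reset only when necessary.

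**Theorem 2.** Consider the DMAS (1) on a connected bidirectional graph. Then,

$$c\sum_{t<R}(t+1)^{\kappa-1}\nu_t\ \le\ \bar\gamma^*\ \le\ C\sum_{t<R}(t+1)^{\kappa-1}\nu_t .$$

For single integrators one can take $c=2$ and $C=4$. The upper bound is achieved by a protocol (8)–(9).

*Proof.* The lower bound is Theorem 1. For $t<R$, take $\Phi_t$ from Lemma 4 with $g(d)=1\{d>t\}$.

Let $Y$ be the reversed walk, which moves from $v$ to $i$ with probability $p_iP_{iv}/p_v$. Let it carry a reference agent $\xi_s$. The reference is kept if $d(Y_{s+1},\xi_s)\le t$, and is otherwise reset to $Y_{s+1}$. If $(Y_s,\xi_s)$ has the law $p_i(\Phi_t)_{ij}$, then $(Y_{s+1},\xi_s)$ has the law $p_i(P\Phi_t)_{ij}$. By (11), the former law is stationary, and under it the expected number of resets per step is $\sum_ip_iq_i$.

The positions of $Y$ at two consecutive resets are at distance more than $t$, so their balls of radius $\lfloor t/2\rfloor$ are disjoint. The number of resets in $s$ steps is therefore at most one plus the count $Z_{\lfloor t/2\rfloor}$ of the path $Y_0,\dots,Y_s$. This count is unchanged by reversing the path, and the reversed path is a stationary $P$-walk. Letting $s\to\infty$ gives

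$$\sum_ip_i\ell_i(t)\le2\sum_ip_iq_i\le2\nu_{\lfloor t/2\rfloor}.$$

Insert this in (10). Each rate occurs at most twice, and $t+1\le2(\lfloor t/2\rfloor+1)$, which proves the upper bound. $\square$

**Corollary 1.** Consider single integrators on a connected undirected graph whose weight-preserving automorphisms act transitively, and write $T=T_i$. Then,

$$\sum_{r=1}^R\frac1{T(r)}\le\gamma^*\le2\sum_{r=1}^R\frac1{T(r)} .$$

*Proof.* By (4) and (5), $\gamma^*\ge2\sum_{t<R}1/T(2t+1)$. The lower bound follows because $T$ is nondecreasing. In the preceding proof, $q_i$ is now independent of $i$, and $Y$ has transition matrix $P$. The resets form a renewal process whose gaps are distributed as $\tau_{t+1}$. Hence $q_i=1/T(t+1)$, and (10) gives the upper bound. $\square$

Without symmetry, the resets may concentrate on a few agents. To protect every agent, we let the reset probability double across successive shells. The shells are made wide enough for the surviving mass to fall by a factor of four. The iteration is of De Giorgi type. Exit-time estimates were used in [14] to build cutoff functions with energy bounds, whereas a pointwise bound on a whole partition of unity is needed here.

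For $l\ge1$, let $r_l$ be the least $r\ge1$ with $M_-(r)>2^l$. Put $D_0=0$ and $D_J=4(r_1+\dots+r_J)$.

**Lemma 5.** For every $J\ge0$, there is a stochastic matrix $\Phi$ of range $D_J$ with $\|\hat L\Phi\|\le4\cdot2^{-J}$.

*Proof.* For $J=0$, take $\Phi=I$. Let $J\ge1$. From every starting point, $\tau_{r_l}\le2^l$ has probability less than $1/2$. Therefore,

$$\mathbb E_i(1-2^{-l})^{\tau_{r_l}}\le\tfrac12\big(1+\exp(-1)\big)<0.7 .$$

By the triangle inequality, reaching distance $4r_l$ requires four successive displacements by $r_l$. The strong Markov property gives

$$\mathbb E_i(1-2^{-l})^{\tau_{4r_l}}\le0.7^4<\tfrac14 . \tag{12}$$

Set $d_0=0$ and $d_{m+1}=d_m+4r_{J-m}$ for $0\le m<J$, so that $d_J=D_J$. Apply Lemma 4 with

$$g(0)=0,\qquad g(d)=2^{m-J}\ \text{ for } d_m<d\le d_{m+1},\qquad g(d)=1\ \text{ for } d>d_J .$$

Define $\mu_m=\max_i\sum_{j:\,d(i,j)>d_m}\Phi_{ij}$. Fix $i$ and $m<J$, and put

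$$\rho=4r_{J-m},\qquad \zeta=1-2^{m-J}\ge\tfrac12,\qquad \phi(v)=\sum_{j:\,d(i,j)>d_{m+1}}\Phi_{vj}.$$

If $d(i,v)\le\rho$, then every $j$ in this sum has $d(v,j)>d_m$, and in particular $j\ne v$. For such $v$, the definition of $\mu_m$ and (11) give

$$\phi(v)\le\mu_m,\qquad \phi(v)\le\zeta\,(P\phi)(v).$$

Thus, for the walk from $i$, the process $\zeta^s\phi(X_s)$ stopped at $\tau_\rho\ge1$ is a bounded submartingale. By (12),

$$\phi(i)\le\zeta\,(P\phi)(i)\le\mu_m\,\mathbb E_i\zeta^{\tau_\rho}\le\mu_m/4 .$$

It follows that $\mu_m\le4^{-m}$ for $m\le J$. It also follows that, for $1\le m\le J$, row $i$ of $P\Phi$ has mass at most $\mu_{m-1}/2\le2\cdot4^{-m}$ beyond distance $d_m$.

The function $g$ increases by $2^{-J}$ just after $d_0$, and by $2^{m-1-J}$ just after $d_m$ for $1\le m\le J$. Hence,

$$q_i\le2^{-J}\Big(1+\sum_{m=1}^J2^{m-1}\cdot2\cdot4^{-m}\Big)\le2\cdot2^{-J}.$$

Lemma 4 now gives the claim. $\square$

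**Theorem 3.** Consider the DMAS (1).

1. On every digraph with a spanning tree, a protocol (8)–(9) achieves
$$\max_i\gamma_i\le C\Big(1+\sum_{r=1}^R\frac{r^{\kappa-1}}{M_-(r)}\Big).$$
2. On every connected bidirectional graph, every protocol has
$$\max_i\gamma_i\ge c\sum_{r=1}^R\frac{r^{\kappa-1}}{M_+(r)} .$$

*Proof.* For $t<R$ with $D_J\le t<D_{J+1}$, let $\Phi_t$ be the matrix of Lemma 5. Write $\bar r_l=\min(r_l,R)$. By (10),

$$\max_i\gamma_i\le C\sum_{J\ge1}2^{-J}\min(D_J,R)^\kappa\le C\sum_{J\ge1}2^{-J}\Big(\sum_{l\le J}\bar r_l\Big)^\kappa .$$

Hölder's inequality gives $(\sum_{l\le J}\bar r_l)^\kappa\le C\sum_{l\le J}2^{(J-l)/2}\,\bar r_l^\kappa$. Exchanging the sums yields

$$\max_i\gamma_i\le C\sum_{l\ge1}2^{-l}\bar r_l^\kappa .$$

Every $r<\bar r_l$ satisfies $r\le R$ and $M_-(r)\le2^l$. Therefore,

$$\bar r_l^\kappa\le C\Big(1+\sum_{r\le R:\ M_-(r)\le2^l}r^{\kappa-1}\Big).$$

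The sum of $2^{-l}$ over all $l$ with $2^l\ge M_-(r)$ is at most $2/M_-(r)$. This proves part 1.

For $r\in\{2t+1,2t+2\}$, one has $r\le2(t+1)$, and (4) gives $\nu_t\ge1/(2M_+(r))$. Part 2 now follows from (5). $\square$

**Corollary 2.** Consider a family of connected bidirectional graphs. Suppose that, for fixed $\beta,c_1,c_2>0$ and $c_3\in(0,1]$,

$$c_1r^\beta\le M_i(r)\le c_2r^\beta\qquad\text{for all } i \text{ and } 1\le r\le\lceil c_3R\rceil .$$

Then, with constants uniform over the family,

$$\gamma^*=\begin{cases}\Theta(1),&\kappa<\beta,\\ \Theta(\log(1+R)),&\kappa=\beta,\\ \Theta(R^{\kappa-\beta}),&\kappa>\beta.\end{cases}$$

*Proof.* By monotonicity, $M_-(r)\ge c_1c_3^\beta r^\beta$ for all $r\le R$. Both bounds in Theorem 3 are then of the order of $\sum_{r\le R}r^{\kappa-1-\beta}$. $\square$

**Corollary 3.** Let $\kappa=1$ and let $\mathcal G$ be connected and undirected. Define $V(r)=\max_i\sum_{j\in\mathcal B_r(i)}(1+h_j)$. Then,

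$$\gamma^*\le C\Big(1+\sum_{r=1}^R\frac{\ln V(r)}{r^2}\Big).$$

In particular, $\gamma^*$ is bounded on every such family with a uniform polynomial bound on $V$.

*Proof.* The walk is reversible, with $p_i$ proportional to $1+h_i$. The Carne–Varopoulos inequality [15] for reversible chains states that

$$(P^s)_{ij}\le2\sqrt{p_j/p_i}\,\exp\big(-d(i,j)^2/(2s)\big).$$

Summing over times up to $s$ and agents at distance $r$ gives

$$\mathbb P_i(\tau_r\le s)\le2sV(r)\exp\big(-r^2/(2s)\big).$$

If $M_i(r)\le r^2$, taking $s=M_i(r)$ yields $1/M_i(r)\le2\ln(4r^2V(r))/r^2$. This inequality is trivial if $M_i(r)>r^2$. Now apply Theorem 3. $\square$

**Remark 3.** Small tracking errors do not imply small deviations from the attack-free trajectory. By Lemma 1, an injection common to all agents is invisible to every protocol. The drift caused by the internal-model attacks of [1] is therefore not excluded by these bounds.

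## V. Examples

This section evaluates the bounds analytically on three families of undirected graphs with unit weights. The resulting orders of $\gamma^*$ are as follows.

| Family | $\kappa=1$ | $\kappa=2$ |
|---|---|---|
| Tori of fixed dimension | $\Theta(1)$ | $\Theta(\log N)$ |
| Regular expanders of fixed degree | $\Theta(\log\log N)$ | $\Theta(\log N)$ |
| Sierpiński gaskets | $\Theta(1)$ | $\Theta(1)$ |

### A. Rings and Tori

For $r$ up to half the side of a torus, $\tau_r$ is the exit time of a centered lattice walk. Kolmogorov's maximal inequality and the central limit theorem give $M_i(r)=\Theta(r^2)$, so Corollary 2 applies with $\beta=2$.

On a ring, $T(r)=3r^2/2$. For single integrators, Corollary 1 gives

$$\gamma^*<2\pi^2/9<2.2\qquad\text{for every } N\ge3 .$$

The compensator of [1] with fixed parameters admits no size-independent bound. For single integrators with zero initial conditions, it reduces to $u_i=F(z)\varepsilon_i$, where $F(z)=\alpha z/(z-\theta)$, $\alpha>0$ and $0\le\theta<1$. The case $\theta=0$ is the standard protocol. On the infinite line, the transfer function from $f$ to $-\varepsilon$ at spatial frequency $\omega\in[-\pi,\pi]$ is

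$$G(z,\omega)=\frac{\lambda(\omega)}{z-1+\lambda(\omega)F(z)},\qquad\lambda(\omega)=\tfrac23(1-\cos\omega).$$

Its first $k$ impulse response samples agree with those of any ring with $N>2k+1$. A peak gain bounded in $N$ would make this response absolutely summable over time and space. Then $G$ would extend to a jointly continuous function of $\omega$ and $|z|\ge1$. This is impossible, since $G(\cdot,0)=0$ while $G(1,\omega)=1/F(1)\ne0$ for all $\omega\ne0$.

### B. Expanders

Let the graphs be $\Delta$-regular, and let all nontrivial eigenvalues of $P$ have modulus at most a fixed $\lambda<1$. Then $|(P^s)_{ij}-1/N|\le\lambda^s$, and at most $\Delta^r$ agents lie at distance less than $r$ from a given agent. Hence $R=\Theta(\log N)$ and

$$\mathbb P_i(\tau_r>s)\le\Delta^r(1/N+\lambda^s).$$

This is at most $1/2$ when $\Delta^r\le N/4$ and $s$ is a large enough fixed multiple of $r$. Since also $M_i(r)\ge r$, Corollary 2 applies with $\beta=1$.

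### C. Sierpiński Gaskets

Consider a finite gasket graph, and let $\mathcal V_j$ be the set of corners of its subtriangles of side $2^j$. Call a passage from a point of $\mathcal V_j$ to a different point of $\mathcal V_j$ a *crossing*. For the simple random walk, the duration of a crossing is distributed as generation $j$ of a branching process with offspring generating function $u^2/(4-3u)$ [16]. By symmetry, the same law holds from the three outer corners.

This duration has mean $5^j$ and second moment $O(25^j)$. By the Paley–Zygmund inequality, it is at least $5^j/2$ with probability at least some absolute $\delta>0$. The holding steps of $P$ only lengthen it.

Each crossing, and the initial approach to $\mathcal V_j$, stays within distance $2^j$ of its starting point. Fix $m$ with $(1-\delta)^m<1/2$. Reaching a distance $r>(m+1)2^j$ requires $m$ complete crossings, so $M_-(r)\ge5^j/2$. Hence $M_-(r)=\Omega(r^{\log_25})$ for $r\le R$. Since $\log_25>2$, Theorem 3 gives $\gamma^*=O(1)$ for $\kappa\le2$. The matching lower bound follows from $M_+(1)=1$.

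## VI. Conclusion

This paper relates the best achievable local neighborhood tracking error under bounded attacks to the escape of a random walk. On every connected bidirectional graph, a linear compensator is within a constant factor of the best protocol for the weighted gain. The same holds for the worst agent when median exit times obey a uniform power law. In that case, a size-independent gain is possible exactly when the exit-time exponent exceeds the size of every unit-circle Jordan block.

The compensator requires knowledge of the graph, and its memory and messages grow with the network. Two questions are not settled here: the exact constants, and the order of the worst-agent gain on graphs where the two sums in Theorem 3 differ in order.

## References

[1] A. Mustafa and H. Modares, "Attack analysis and resilient control design for discrete-time distributed multi-agent systems," arXiv:1801.00870.

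[2] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel, "Scalable δ-level coherent state synchronization of multi-agent systems in the presence of bounded disturbances," arXiv:2308.11959.

[3] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh, "Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523.

[4] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] S. Patterson and B. Bamieh, "Consensus and coherence in fractal networks," arXiv:1310.2592.

[6] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036.

[7] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

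[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[9] R. Fan and N. Lynch, "Gradient clock synchronization," *Distrib. Comput.*, vol. 18, 2006.

[10] C. Lenzen, T. Locher and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

[11] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420.

[12] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Syst. Control Lett.*, vol. 54, 2005.

[13] E. Jensen and B. Bamieh, "On structured-closed-loop versus structured-controller design: The case of relative measurement feedback," arXiv:2008.11291.

[14] S. Andres and M. T. Barlow, "Energy inequalities for cutoff functions and some applications," arXiv:1202.0722.

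[15] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[16] M. T. Barlow and E. A. Perkins, "Brownian motion on the Sierpinski gasket," *Probab. Theory Related Fields*, vol. 79, 1988.
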